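\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PFS}{\mathrm{PFS}}
\allowdisplaybreaks

\title{Selecting the Best Optimizing System without Gradients:\\ The Optimal Error Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the best optimizing system can be selected when each system has a concave performance function of $d$ decision variables and a sample returns only a noisy function value. The main tool is a maximal inequality: if a random concave function on a convex subset of $\R^d$ has standard deviation at most $\sigma$ at every point, then its expected maximum exceeds the maximum of its mean by $O(d\sigma)$. The factor $d$ is optimal, and the proof uses the ground state of a Schr\"odinger operator. We deduce that the optimal error exponent of gradient-free stochastic concave optimization at accuracy $\epsilon$ is of order $\epsilon^2/d^2$, with no logarithmic factor. For selection with gaps $\Delta_i$ and $H=\sum_i\Delta_i^{-2}$, the optimal cost at a small error probability $\delta$ is of order $d^2H\log(1/\delta)$. For a fixed budget we characterize the attainable exponents: one procedure can have exponent $e_j$ whenever $H\le 4^j$, for all $j$, essentially if and only if $\sum_j4^je_j=O(d^{-2})$. In particular, an exponent proportional to $1/H$, which is attainable with gradients, is unattainable without them, even for two systems with one decision variable. The matching lower bounds hold for small gaps. Our results concern sample counts, not running time.
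\end{abstract}

\section{Introduction}

Many selection problems compare systems that each contain a continuous decision, so that a system should be judged after its decision has been optimized. \citet{si} call this problem \emph{selecting the best optimizing system} (SBOS). For concave inner problems they combine stochastic gradient steps with sequential elimination. They show that the probability of false selection (PFS) decays exponentially in the budget, with an exponent of order at least $1/(H\log K)$. Here $K$ is the number of systems and $H$ is the sum of the inverse squared gaps between the best optimal value and the others.

That analysis requires an unbiased gradient with every sample. Two of the applications that motivate it do not readily supply one.
\begin{itemize}
\item \emph{Drug selection.} An experiment shows the effect of one drug at one dose on one patient. It does not show the slope of the dose--response curve.
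\item \emph{Staffing and pricing.} A queueing simulator reports the reward of a staffing plan at a given price. The reward jumps when a customer changes the decision to join, so its pathwise derivative is biased.
\end{itemize}
The experiments of \citet{si} use finite differences in both cases, which their theory does not cover. We ask which error exponents are possible from function values alone.

The difficulty lies in discarding a system. One good decision is enough to show that a system is good. To show that it is inferior, one must exclude a better decision anywhere in a $d$-dimensional set. We determine the cost of doing so up to a universal constant.

\subsection{Main Contributions}

First, we prove a Chebyshev inequality for the maximum of a random concave function (Theorem~\ref{thm:max}). If $\E(G(x)-f(x))^2\le\sigma^2$ for every $x$, then
\[
\PP\bigl(\sup G>\sup f+\Delta\bigr)\le Cd^2\sigma^2/\Delta^2 .
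\]
The domain is an arbitrary convex set. No Lipschitz, smoothness or boundedness condition is needed, and $d^2$ cannot be improved.

Second, we settle the high-confidence sample complexity of the inner layer (Theorem~\ref{thm:inner} and Proposition~\ref{prop:inner}). Finding an $\epsilon$-optimal decision, or estimating the optimal value to within $\epsilon$, with probability $1-\delta$ takes
\[
\Theta\bigl(d^2\epsilon^{-2}\log(1/\delta)\bigr)
\]
noisy values in the worst case, whenever $\epsilon\le 1/(128d)$ and $\delta\le\epsilon^d$.

Third, we give matching upper and lower bounds for gradient-free SBOS. In the fixed-precision formulation, which \citet{si} propose as future work, the coefficient of $\log(1/\delta)$ is of order $d^2H$ (Theorem~\ref{thm:fp}). In the fixed-budget formulation no single exponent is best, and we characterize the trade-off among instances of different difficulty (Theorem~\ref{thm:fb}). Without knowledge of $H$, the order $1/(d^2H\log^2H)$ is attainable, whereas no positive multiple of $1/(H\log H)$ is.

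\subsection{Connections to Related Literature}

Our inner layer is stochastic convex optimization with one-point feedback. \citet{agarwal} give a bound polynomial in $d$. \citet{lg23} obtain $d^3/\epsilon^2$ times logarithmic factors for unconstrained Lipschitz problems, and \citet{fokkema} treat constraints. \citet{shamir} proves a lower bound of order $d^2/\epsilon^2$ for the expected error, which does not determine the coefficient of $\log(1/\delta)$. The most recent bounds we know of place the power of $d$ at constant confidence between $5/2$ and $2+1/\sqrt2$, up to logarithms \citep{cubic}. Independent repetition of a constant-confidence method therefore cannot reach our $d^2\log(1/\delta)$. We do not improve those constant-confidence bounds. Sharp results in one dimension are given by \citet{zhang} and \citet{crta}. To our knowledge, the order of the error exponent in general dimension was not known.

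The closest predecessors of Theorem~\ref{thm:max} are the exploratory distributions of \citet{be} and \citet{lat20}. The latter yields the expectation form of our inequality for bounded functions, with $d^2$ times a logarithmic factor in place of $d$. Our distribution minimizes a potential plus the log-determinant of the Fisher information. It plays the role of the curvature-adapted Gaussian in \citet{lg23}. The link between minimal Fisher information and ground states is classical \citep{bickel}, and the optimization of a first eigenvalue over linear images appears in \citet{bf}.

We turn the inequality into an algorithm by exploration by optimization, a method due to \citet{ls20} and \citet{lg21}, with a high-probability version by \citet{foster}. The outer layer uses successive elimination \citep{evendar} and a conversion from fixed precision to fixed budget of the kind studied by \citet{bala}. Our hard instances hide a random direction, as in the lower bound of \citet{rl} for approximately convex functions, and we use the standard change of measure \citep{kcg}. \citet{cl} show that not knowing $H$ costs a factor $\log K$ in ordinary best-arm identification. The cost found here comes from the inner layer and is unbounded already for $K=2$.

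\textbf{Notations.} We write $|x|$ for the Euclidean norm and $a_+=\max(a,0)$. The letters $c,C,C_1$ denote positive universal constants; $c$ and $C$ may change from line to line.

\section{Setting}

There are $K\ge2$ systems. System $i$ has a known compact convex decision set $\X_i\subset\R^d$, where $d\ge1$, and an unknown expected performance $f_i$. Its optimizing performance is $v_i=\sup_{\X_i}f_i$. At time $t$, a possibly randomized procedure chooses a system $i_t$ and a decision $x_t\in\X_{i_t}$, and observes only
\[
Y_t=f_{i_t}(x_t)+\xi_t .
\]

\begin{assumption}\label{as}
Each $f_i:\X_i\to[-1,1]$ is concave. Conditionally on the past and on $(i_t,x_t)$, the noise satisfies $\E e^{\theta\xi_t}\le e^{\theta^2/2}$ for all $\theta\in\R$.
\end{assumption}

Thus performance is measured in units of the larger of its range and the noise level. A selection instance has a unique best system $i^*$, and we put
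\[
\Delta_i=v_{i^*}-v_i,\qquad H=\sum_{i\ne i^*}\Delta_i^{-2}.
\]
A fixed-precision procedure is \emph{$\delta$-correct} if, on every instance, it stops with a wrong answer with probability at most $\delta$. A fixed-budget procedure is given $T$ and takes at most $T$ samples. Its \emph{exponent} on an instance is $\liminf_{T\to\infty}-T^{-1}\log\PFS$.

All our lower bounds hold in the \emph{Gaussian model}. This is the special case of Assumption~\ref{as} in which every $\X_i$ is the unit ball and the $\xi_t$ are independent standard normal variables.

\section{Algorithm and Analysis for the Inner Layer}\label{sec:inner}

\subsection{Algorithm for a Single System}

In this section we drop the index $i$. Let $\F$ be the class of concave functions from $\X$ to $[-1,1]$. For $\epsilon\in(0,1]$, fix a finite set $\N\subset\X$ such that
\begin{equation}\label{eq:net}
|\N|\le(24/\epsilon)^d,\qquad \max_{\N}f\ge\sup_{\X}f-\epsilon/2\quad\text{for all }f\in\F .
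\end{equation}
Such a set is constructed in Appendix~\ref{app:inner}. The algorithm keeps a weight on each candidate in $\N$, but it need not sample the candidates themselves. One observation updates all the weights.

\begin{definition}[Plan]
Let $\pi$ be a probability vector on $\N$ and let $\eta\in(0,1/4]$. A plan for $\pi$ consists of a recommendation $z\in\X$, a finitely supported distribution $p$ on $\X$, and scores $\alpha_y(x)\in[-\frac15,\frac15]$ for $y\in\N$, such that $\sum_y\pi(y)\alpha_y(x)=0$ for every $x$. The bonus of candidate $y$ is
\begin{equation}\label{eq:bonus}
b_y=\sup_{f\in\F}\Bigl\{\eta\bigl(f(y)-f(z)\bigr)-\sum_xp(x)\alpha_y(x)f(x)\Bigr\}+5\sum_xp(x)\alpha_y(x)^2 .
\end{equation}
\end{definition}

The bonus covers any advantage of $y$ over $z$ that the scores could fail to detect. It does not depend on the unknown performance function. Put $\Gamma=1200d$.

\begin{algorithm}[H]
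\caption{Gradient-free optimization of one system}\label{alg:inner}
\begin{algorithmic}[1]
\State \textbf{Input:} budget $T$ and accuracy $\epsilon$.
\State Set $\eta=\epsilon/(72\Gamma^2)$ and $W_1(y)=1$ for $y\in\N$.
\For{$t=1,\dots,T$}
\State Let $\pi_t$ be the probability vector proportional to $W_t$.
\State Choose a plan $(z_t,p,\alpha)$ for $\pi_t$ with $\sum_y\pi_t(y)b_y\le6\eta^2\Gamma^2$.
\State Draw $x_t$ from $p$ and observe $Y_t$.
\State Set $W_{t+1}(y)=W_t(y)\exp\bigl(\alpha_y(x_t)Y_t-\frac32\alpha_y(x_t)^2+b_y\bigr)$ for $y\in\N$.
\EndFor
\State \textbf{Output:} $\bar z=T^{-1}\sum_{t=1}^Tz_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Performance Guarantee: Theory and Analysis}

The main task is to show that the plan in line 5 exists. By duality, this follows from the next theorem, which does not use Assumption~\ref{as}.

\begin{theorem}\label{thm:max}
Let $\X\subset\R^d$ be a nonempty convex set, let $G$ be a random real-valued concave function on $\X$, and let $f:\X\to\R$ be bounded above. Suppose that $\E(G(x)-f(x))^2\le\sigma^2$ for every $x\in\X$. Then, for every $\Delta>0$,
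\begin{equation}\label{eq:max}
\PP\Bigl(\sup_\X G>\sup_\X f+\Delta\Bigr)\le\Bigl(\frac{300(d+1)\sigma}{\Delta}\Bigr)^2 .
\end{equation}
Consequently, $\E\sup_\X G-\sup_\X f\le600(d+1)\sigma\le\Gamma\sigma$.
\end{theorem}

The idea of the proof is as follows. If a convex function $g$ satisfies $g(y)\le0$, then its perspective $tg(x/t)$ is nonincreasing in the direction $(y,1)$. It therefore suffices to find one distribution under which a given function is far from every function that is monotone in some direction. The next lemma provides it.

\begin{lemma}\label{lem:ground}
Let $V:\R^n\to[0,\infty)$ be Lipschitz, positively homogeneous of degree one, and positive away from the origin. There is a probability measure $\mu$ on $\R^n$, with a density, such that:
\begin{enumerate}
\item[(a)] $\int\ell^2\,d\mu\le49n^2$ for every linear function $\ell$ with $|\ell|\le V$;
\item[(b)] $\int(V-U)^2\,d\mu\ge42^{-2}$ for every Lipschitz function $U:\R^n\to\R$ that is nonincreasing along all lines of some fixed direction.
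\end{enumerate}
\end{lemma}

The density of $\mu$ is the squared ground state of $-\operatorname{div}(\Sigma\nabla)+V$. The matrix $\Sigma$ is chosen to minimize the lowest eigenvalue minus $\log\det\Sigma$. The proofs of Lemma~\ref{lem:ground} and Theorem~\ref{thm:max} are in Appendix~\ref{app:max}. They lead to the following guarantee, which is proved in Appendix~\ref{app:inner}.

\begin{theorem}\label{thm:inner}
The plans required by Algorithm~\ref{alg:inner} exist. Under Assumption~\ref{as}, for all $T\ge1$ and $\epsilon\in(0,1]$,
\[
\PP\bigl(v-f(\bar z)>\epsilon\bigr)\le\Bigl(\frac{24}{\epsilon}\Bigr)^{d/2}\exp\Bigl(-\frac{c\,T\epsilon^2}{d^2}\Bigr).
\]
\end{theorem}

To estimate $v$, run Algorithm~\ref{alg:inner} at accuracy $\epsilon/2$ with a budget that makes this bound at most $\delta/2$. Then average $\lceil8\epsilon^{-2}\log(4/\delta)\rceil$ new observations at $\bar z$. We call this procedure $\mathrm{EST}(\epsilon,\delta)$. Its output is within $\epsilon$ of $v$ with probability at least $1-\delta$, and it uses at most
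\begin{equation}\label{eq:est}
Cd^2\epsilon^{-2}\bigl(d\log(2/\epsilon)+\log(1/\delta)\bigr)
\end{equation}
samples. The following lower bounds, proved in Appendix~\ref{app:lower}, show that both theorems have the right dependence on $d$.

\begin{proposition}\label{prop:inner}
(a) For every $d$ there is an example in Theorem~\ref{thm:max}, with $\sigma>0$, in which $\sup G\ge\sup f+cd\sigma$ surely.

(b) In the Gaussian model, let $\epsilon\le1/(128d)$ and $\delta\le1/8$. Suppose that a procedure takes at most $T$ samples and, for every $f\in\F$, returns an $\epsilon$-optimal decision with probability at least $1-\delta$. Then $T\ge cd^2\epsilon^{-2}\log(1/\delta)$. The same holds for a procedure that estimates $v$ to within $\epsilon$.
\end{proposition}

\textbf{Remark:} Proposition~\ref{prop:inner}(b) matches \eqref{eq:est} up to a universal constant when $\delta\le\epsilon^d$. The term of \eqref{eq:est} that does not involve $\delta$ is not claimed to be optimal. Line 5 of Algorithm~\ref{alg:inner} is a convex program, but we do not know how to solve it in time polynomial in $d$.

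\section{Algorithm and Analysis for the Outer Layer}\label{sec:outer}

\subsection{Algorithms for Gradient-free SBOS Problems}

The fixed-precision procedure calls $\mathrm{EST}$ at increasing accuracy and discards the systems that fall behind.

\begin{algorithm}[H]
\caption{Selection with fixed precision}\label{alg:fp}
\begin{algorithmic}[1]
\State \textbf{Input:} $\delta\in(0,1)$. Set $\mathcal A=\{1,\dots,K\}$.
\For{$\ell=1,2,\dots$, as long as $|\mathcal A|>1$}
\State For each $i\in\mathcal A$, obtain $\hat v_i$ from a new call of $\mathrm{EST}(2^{-\ell},2^{-\ell}\delta/K)$.
\State Remove from $\mathcal A$ every $i$ with $\hat v_i<\max_{k\in\mathcal A}\hat v_k-2^{1-\ell}$.
\EndFor
\State \textbf{Output:} the system in $\mathcal A$.
\end{algorithmic}
\end{algorithm}

The fixed-budget procedure divides its samples among guesses $4^j$ of $H$. The user specifies a target exponent $e_j$ for each guess. The constant $C_1$ is the one in Theorem~\ref{thm:fp}(a).

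\begin{algorithm}[H]
\caption{Selection with a fixed budget}\label{alg:fb}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, and $e_1\ge e_2\ge\dots\ge0$ with $\sum_j4^je_j\le1/(2C_1d^2)$.
\For{each $j\ge1$ with $T_j:=\lfloor2C_1d^24^je_jT\rfloor\ge1$}
\State Run Algorithm~\ref{alg:fp} with $\delta=\exp(-e_jT)$. Abandon it if it needs more than $T_j$ samples.
\EndFor
\State \textbf{Output:} the answer of the completed run with the smallest $j$, or any system if there is none.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantees and Matching Lower Bounds}

\begin{theorem}\label{thm:fp}
(a) Under Assumption~\ref{as}, with probability at least $1-\delta$, Algorithm~\ref{alg:fp} selects the best system after at most
\[
C_1d^2H\bigl(d\log(16H)+\log(1/\delta)\bigr)
\]
samples. In particular, it is $\delta$-correct.

(b) In the Gaussian model, take any gaps $\Delta_2,\dots,\Delta_K\in(0,1/(16d)]$, put $\Delta_1=0$, and let $f_i(x)=-\Delta_i-|x|^2/2$. Let $\delta\le1/8$. If a $\delta$-correct procedure selects system~1 on this instance within $T$ samples with probability at least $1/2$, then $T\ge cd^2H\log(1/\delta)$.
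\end{theorem}

The factor $d^2$ is thus paid even when the true performance functions are quadratic, provided that the procedure must be valid for all concave ones. We next describe the fixed-budget exponents.

\begin{theorem}\label{thm:fb}
Let $K\ge2$, $d\ge1$ and $e_1\ge e_2\ge\dots\ge0$.

(a) Suppose that $\sum_{j\ge1}4^je_j\le1/(2C_1d^2)$. Under Assumption~\ref{as}, for all $T$ and $j$ and every instance with $H\le4^j$, Algorithm~\ref{alg:fb} satisfies
\[
\PFS\le\exp(6dj-e_jT).
\]

(b) Conversely, suppose that in the Gaussian model a fixed-budget procedure has exponent at least $e_j$ on every instance with $H\le4^j$, for all $j$. Then
\[
\sum_{j:\,4^j\ge64Kd^2}4^je_j\le\frac{C}{d^2}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:outer}. The two conditions in Theorem~\ref{thm:fb} differ only in a universal constant and in the finitely many scales below $64Kd^2$.

\textbf{Remark:} If a bound $H\le4^J$ is known, we may take $e_j=c4^{-J}/d^2$ for $j\le J$ and $e_j=0$ afterwards. Without such a bound, the choice $e_j=c4^{-j}/(jd)^2$ gives the exponent $c/(d^2H\log^2(16H))$ on every instance. Since $\sum_j1/j$ diverges, no procedure has exponent $\gamma/(H\log(16H))$ on every instance, even if $\gamma>0$ may depend on $K$ and $d$. The reason is that a hidden improvement of size $a$ is visible mainly at distance about $\sqrt a$ from the apparent optimum. Each size of improvement then needs its own share of the budget.

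\section{Applications}

\subsection{Optimal dosage in the selection of the best drug}

Consider two drugs, each with one dose to choose and with independent Gaussian responses. With unbiased gradients, the procedure of \citet{si} has an exponent proportional to $\Delta^2$ without knowing the gap $\Delta$. Theorem~\ref{thm:fb}(b) shows that no procedure based on responses alone has this property over all concave dose--response curves. This covers every finite-difference scheme. The hard curves are uniformly Lipschitz, so the loss is not caused by irregular instances. Theorem~\ref{thm:fb}(a) limits the loss to a factor of order $\log^2(4/\Delta)$. For combination therapies with $d$ doses, the further cost is of order $d^2$.

\subsection{Data-driven selection with finite variance}

Theorem~\ref{thm:max} also applies to sample average approximation. Suppose that a data point $\xi$ reveals a concave function $F(\cdot,\xi)$ on a convex subset of $\R^d$, with variance at most $\sigma^2$ at each decision and with finite optimal value $v=\sup_x\E F(x,\xi)$. Let $\hat v_m$ be the optimal value of the average of $m$ independent copies. Apply Theorem~\ref{thm:max} to this average, and Chebyshev's inequality at nearly optimal decisions. The result is
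\[
\PP(|\hat v_m-v|>\epsilon)\le\frac{Cd^2\sigma^2}{m\epsilon^2}.
\]
The median of $O(\log(2/\delta))$ independent such estimates can then replace $\mathrm{EST}$ in Algorithm~\ref{alg:fp}. Neither bounded rewards nor a finite entropy integral is needed. For newsvendor products, it suffices that the demands have a known bound on their variance.

\section{Conclusion}

We have shown that the price of confidence in gradient-free concave optimization is of order $d^2$, and we have determined the resulting fixed-precision and fixed-budget exponents for SBOS. The upper bounds all follow from one maximal inequality. Two questions remain: whether the same exponents can be attained in polynomial time, and what the exact order is of the part of the sample complexity that does not depend on $\delta$.

\appendix
\section{Proofs of Statements}

\subsection{Proof of the maximal inequality in Section \ref{sec:inner}}\label{app:max}

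We use one standard fact. If $V\ge0$ is Lipschitz on $\R^n$ and tends to infinity at infinity, then the bottom of the spectrum of $-\operatorname{div}\nabla+V$ is an eigenvalue with a strictly positive eigenfunction \citep[Theorem XIII.47]{rs}. This eigenfunction is $C^2$ by interior elliptic regularity \citep{gt}.

\begin{proof}[Proof of Lemma~\ref{lem:ground}]
Write $\|\cdot\|_2$ for the norm of $L^2(\R^n)$, and let $\Q=\{\phi\in H^1(\R^n):\int V\phi^2<\infty\}$. There is $\gamma>0$ with $V(x)\ge\gamma|x|$.

\emph{Step 1: choice of coordinates.} For a positive definite matrix $\Sigma$, let
\[
\lambda(\Sigma)=\inf\Bigl\{\int\bigl(\nabla\phi^\top\Sigma\nabla\phi+V\phi^2\bigr):\ \phi\in\Q,\ \|\phi\|_2=1\Bigr\}.
\]
This function is concave, hence continuous on the open cone of such matrices. By scaling, the lowest eigenvalue of $-a\,d^2/dr^2+\gamma|r|$ on the line is a positive constant times $a^{1/3}\gamma^{2/3}$. Applying this along a top eigenvector of $\Sigma$ gives $\lambda(\Sigma)\ge c\gamma^{2/3}\|\Sigma\|^{1/3}$. Therefore $\lambda(\Sigma)-\log\det\Sigma$ has compact sublevel sets and attains its minimum. The statement of the lemma is invariant under invertible linear maps, so we may assume that the minimizer is $I$.

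Put $\lambda=\lambda(I)$. Let $\psi>0$ be the corresponding eigenfunction, with $\|\psi\|_2=1$, and set $d\mu=\psi^2dx$. On $\Q$ define
\[
q(\phi,\chi)=\int\bigl(\nabla\phi\cdot\nabla\chi+(V-\lambda)\phi\chi\bigr),\qquad q(\phi)=q(\phi,\phi).
\]
Then $q(\psi,\chi)=0$ for all $\chi\in\Q$. Taking $\chi=h^2\psi$ gives
\begin{equation}\label{eq:gs}
q(h\psi)=\int|\nabla h|^2\,d\mu\qquad\text{for bounded Lipschitz }h .
\end{equation}
For a unit vector $y$, the minimality of $I$ gives $\lambda(I+yy^\top)\ge\lambda+\log2$. Equivalently,
\begin{equation}\label{eq:opt}
q(\phi)+\|\partial_y\phi\|_2^2\ge(\log2)\,\|\phi\|_2^2\qquad\text{for all }\phi\in\Q .
\end{equation}

\emph{Step 2: proof of (a).} For every $r>0$,
\[
\lambda+(r-1)\|\nabla\psi\|_2^2\ge\lambda(rI)\ge\lambda+n\log r .
\]
Hence $\|\nabla\psi\|_2^2=n$. By the homogeneity of $V$, the function $r^{n/2}\psi(rx)$ has energy $r^2n+r^{-1}\int V\,d\mu$. This is smallest at $r=1$, so $\int V\,d\mu=2n$ and $\lambda=3n$.

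Let $\ell$ be linear with $|\ell|\le V$, and put $L=|\nabla\ell|$ and $m_k=\int|\ell|^k\,d\mu$. Apply \eqref{eq:gs} to $h=\min(|\ell|,R)$ and discard the gradient term of $q$. This gives
\[
\int h^3\,d\mu\le3n\int h^2\,d\mu+L^2 .
\]
By H\"older's inequality, the left side stays bounded as $R\to\infty$. Thus $m_3$ is finite and $m_3\le3nm_2+L^2$. Integration by parts gives $L^2=-2\int\ell\psi\,\nabla\ell\cdot\nabla\psi\le2L\sqrt{nm_2}$, so $L^2\le4nm_2$. Therefore $m_2^{3/2}\le m_3\le7nm_2$, which proves (a). Taking $\ell(x)=\gamma x_k$ shows also that $|x|\psi\in L^2(\R^n)$.

\emph{Step 3: a trial function.} Let $U$ be as in (b), nonincreasing in the direction of the unit vector $y$. A prime denotes $\partial_y$, so $U'\le0$ almost everywhere.

Write $\psi_r=\psi(\cdot+ry)$ and $V_r=V(\cdot+ry)$. Since $V$ is Lipschitz, $D_r=(\psi_r-\psi)/r$ belongs to $\Q$. The eigenvalue equation and its translate give
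\[
q(D_r,\chi)=-\int\frac{V_r-V}{r}\,\psi_r\chi\qquad(\chi\in\Q).
\]
We have $\|D_r\|_2\le\|\nabla\psi\|_2$. Taking $\chi=D_r$ therefore shows that $D_r$ is bounded in the Hilbert space $\Q$. Passing to the weak limit, we obtain $\psi'\in\Q$ and $q(\psi',\chi)=-\int V'\psi\chi$.

Define
\[
s=-\psi'/\psi,\qquad w=(1+s)_+,\qquad\phi=w\psi=(\psi-\psi')_+\in\Q .
\]
The function $w$ is locally Lipschitz. Since $\phi$ is the positive part of $\psi-\psi'$,
\begin{equation}\label{eq:S}
S:=q(\phi)=q(\psi-\psi',\phi)=\int V'w\,d\mu .
\end{equation}

\emph{Step 4: bounds in terms of $S$.} Let $\|\cdot\|$ be the norm of $L^2(\mu)$, and put
\[
A=\|w'\|,\qquad B=\|ws\|,\qquad N=\|w\|=\|\phi\|_2 .
\]
Apply \eqref{eq:gs} to $\chi_Rw$, where $\chi_R$ is a standard cutoff at radius $R$. Since $\chi_R\phi\to\phi$ in $\Q$, Fatou's lemma gives $A^2\le S$. The identity $\phi'=(w'-ws)\psi$ then shows that $B<\infty$. Also, $\int s\,d\mu=0$, so $N\ge\int w\,d\mu\ge1$.

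On $\{w>0\}$ we have $s'=w'$ and $w=1+s$. Hence, almost everywhere,
\[
(w^2s\psi^2)'=\bigl(3w'\,ws+w'w-2(ws)^2\bigr)\psi^2 .
\]
Both $w^2s\psi^2$ and this derivative are integrable, so the derivative has integral zero. It follows that $2B^2\le3AB+AN$, and thus
\begin{equation}\label{eq:B}
B^2\le\tfrac94A^2+AN\le\tfrac94S+N\sqrt S .
\end{equation}
Now apply \eqref{eq:opt} to $\phi$:
\[
(\log2)N^2\le S+2A^2+2B^2\le\tfrac{15}2S+2N\sqrt S .
\]
Because $\frac{15}{72}+\frac13<\log2$, this forces $N\le6\sqrt S$. Together with $N\ge1$ and \eqref{eq:B}, we obtain
\begin{equation}\label{eq:final}
\sqrt S\ge\tfrac16,\qquad B\le3\sqrt S,\qquad\|w'-2ws\|\le A+2B\le7\sqrt S .
\end{equation}

\emph{Step 5: proof of (b).} Since $U'\le0$ and $w\ge0$, equation \eqref{eq:S} gives
\[
S\le\int(V-U)'w\psi^2\,dx=-\int(V-U)(w'-2ws)\,d\mu\le7\sqrt S\,\|V-U\| .
\]
The integration by parts is valid because $V-U$ is Lipschitz and lies in $L^2(\mu)$, by the last sentence of Step 2. By \eqref{eq:final}, $\|V-U\|\ge\sqrt S/7\ge1/42$.
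\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
If $\X$ is a point, \eqref{eq:max} follows from Chebyshev's inequality. Otherwise we pass to the affine hull and assume that $\X$ has nonempty interior. A finite concave function has the same supremum on $\X$ as on its interior, and it is Lipschitz on compact subsets of the interior. In particular, all events below are determined by countably many values of $G$.

Exhaust the interior by compact convex sets $\X_k$ with $\X_k\subset\operatorname{int}\X_{k+1}$. Consider the random convex function
\[
g=(\sup f+\Delta-G)/\Delta .
\]
For $M\ge1$, let $\Omega$ be the event that $g$ is negative somewhere in $\X_k$ and that, on $\X_{k+1}$, it is $M$-Lipschitz with $|g|\le M$. Letting $M\to\infty$ and then $k\to\infty$, we see that it suffices to bound $\PP(\Omega)$ by the right side of \eqref{eq:max}. Assume that $\PP(\Omega)>0$.

On $\X_{k+1}$ put $h(x)=\max\{1,\E[g(x)\mid\Omega]\}$. This function is Lipschitz and takes values in $[1,M]$. The number $h(x)$ minimizes $\E[(g(x)-a)^2\mid\Omega]$ over $a\ge1$. Comparing with $a=(\sup f+\Delta-f(x))/\Delta\ge1$ gives
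\begin{equation}\label{eq:cond}
\E\bigl[(g(x)-h(x))^2\mid\Omega\bigr]\le\frac{\sigma^2}{\Delta^2\,\PP(\Omega)} .
\end{equation}

Let $n=d+1$, and write points of $\R^n$ as $z=(x,t)$. Let $\mathcal C'$ and $\mathcal C$ be the closed convex cones generated by $\X_k\times\{1\}$ and $\X_{k+1}\times\{1\}$. Since $\mathcal C'\setminus\{0\}\subset\operatorname{int}\mathcal C$, compactness provides $\Lambda>0$ such that
\[
W(z):=\Lambda\operatorname{dist}(z,\mathcal C')\ge M|z|\qquad\text{for all }z\notin\operatorname{int}\mathcal C .
\]
On $\mathcal C\setminus\{0\}$ define, for an outcome in $\Omega$,
\[
V(x,t)=\max\{th(x/t),W(x,t)\},\qquad U(x,t)=\max\{tg(x/t),W(x,t)\},
\]
and put $V=U=W$ elsewhere. Both functions equal $W$ on the boundary of $\mathcal C$, so both are Lipschitz on $\R^n$. The function $V$ is deterministic, satisfies the hypotheses of Lemma~\ref{lem:ground}, and obeys $V(x,t)\ge|t|$. Let $\mu$ be the measure given by that lemma.

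Choose $y\in\X_k$ with $g(y)<0$. For $(x,t)\in\mathcal C\setminus\{0\}$ and $r>0$, convexity gives
\[
(t+r)\,g\Bigl(\frac{x+ry}{t+r}\Bigr)\le tg(x/t)+rg(y)\le tg(x/t).
\]
The function $W$ is also nonincreasing in the direction $(y,1)$, because $(y,1)\in\mathcal C'$. A line in this direction does not leave $\mathcal C$ after entering it. Hence the continuous function $U$ is nonincreasing along every such line. Lemma~\ref{lem:ground}(b) gives, on $\Omega$,
\[
42^{-2}\le\int(V-U)^2\,d\mu\le\int_{\mathcal C}t^2\bigl(g(x/t)-h(x/t)\bigr)^2\,d\mu .
\]
Take the expectation given $\Omega$, and use \eqref{eq:cond} and Lemma~\ref{lem:ground}(a) with $\ell(x,t)=t$. We obtain $\PP(\Omega)\le(294n\sigma/\Delta)^2$, which proves \eqref{eq:max}. The bound on the expectation follows from $\int_0^\infty\min(1,a^2/\Delta^2)\,d\Delta=2a$.
\end{proof}

\subsection{Proof of the algorithmic guarantee in Section \ref{sec:inner}}\label{app:inner}

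We use the following form of the minimax theorem \citep{fan}. Let $P$ be convex and let $Q$ be compact and convex. If $\Phi:P\times Q\to\R$ is convex in its first argument, and concave and continuous in its second, then $\inf_P\sup_Q\Phi=\sup_Q\inf_P\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
\emph{Step 1: the set $\N$.} We may assume that $\X$ is full-dimensional. The average of $\operatorname{vol}(\X\cap(2x-\X))$ over $x\in\X$ is $2^{-d}\operatorname{vol}\X$. After a translation, therefore, $\mathcal M=\X\cap(-\X)$ has volume at least $2^{-d}\operatorname{vol}\X$.

Put $r=\epsilon/4$. Let $\N$ be a maximal subset of $\X$ whose points are more than $r$ apart in the norm with unit ball $\mathcal M$. The sets $y+(r/2)\mathcal M$, for $y\in\N$, are disjoint and lie in $(1+r/2)\X$. Hence $|\N|\le(6/r)^d$. For any $x\in\X$, maximality gives a point $y\in\N$ in $(1-r)x+r\mathcal M\subset(1-r)x+r\X$. Concavity yields $f(y)\ge(1-r)f(x)-r\ge f(x)-2r$. This proves \eqref{eq:net}.

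\emph{Step 2: existence of plans.} Fix $\pi$ with positive entries. For a plan and a family $(f_y)_{y\in\N}\in\F^\N$, put
\[
\Phi=\sum_y\pi(y)\Bigl[\eta\bigl(f_y(y)-f_y(z)\bigr)-\sum_xp(x)\bigl(\alpha_y(x)f_y(x)-5\alpha_y(x)^2\bigr)\Bigr].
\]
The supremum of $\Phi$ over families is $\sum_y\pi(y)b_y$. The set $\F^\N$ is convex and compact for pointwise convergence, and $\Phi$ is affine and continuous on it. In the variables $z$, $p$ and $\beta_y=p\alpha_y$, the plans form a convex set. The function $\Phi$ is convex in these variables, because $-f_y(z)$ and $\beta^2/p$ are convex (with $0/0=0$). Hence the minimax theorem applies.

Fix a family. Let $G=f_y$ with $y$ drawn from $\pi$, and let $\bar f=\E G$ and $\sigma^2=\sup_x\operatorname{Var}G(x)$. Choose $z$ nearly maximizing $\bar f$. Let $p$ be a point mass at a point that nearly maximizes the variance, and set $\alpha_y=(f_y-\bar f)/10$. These choices form a plan. By Theorem~\ref{thm:max},
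\[
\inf_{\text{plans}}\Phi\le\eta\bigl(\E\sup G-\sup\bar f\bigr)-\frac{\sigma^2}{20}\le\eta\Gamma\sigma-\frac{\sigma^2}{20}\le5\eta^2\Gamma^2 .
\]
Thus some plan has $\sum_y\pi(y)b_y<6\eta^2\Gamma^2$.

The plan can be chosen measurably in $\pi$. Indeed, for $\pi'$ near $\pi$, multiply $\alpha_y$ by $\frac{\pi(y)}{\pi'(y)}\min_{y'}\frac{\pi'(y')}{\pi(y')}$. This gives a plan for $\pi'$ that still satisfies the strict inequality, and countably many such neighborhoods cover the open simplex.

\emph{Step 3: the total weight.} Since $0\in\F$, we have $0\le b_y\le2\eta+\frac25\le1$. Write
\[
\ell_t(y)=\alpha_y(x_t)Y_t-\tfrac32\alpha_y(x_t)^2+b_y ,
\]
and let $\E_t$ denote expectation given the first $t-1$ rounds. Abbreviate $\alpha_y=\alpha_y(x_t)$. By Assumption~\ref{as} and the inequality $e^{a-a^2}\le1+a$ for $|a|\le1/2$,
\[
\E_t\bigl[e^{\ell_t(y)}\mid x_t\bigr]\le e^{\alpha_yf(x_t)-\alpha_y^2+b_y}\le\bigl(1+\alpha_yf(x_t)\bigr)e^{b_y}\le1+\alpha_yf(x_t)+3b_y .
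\]
Average this over $y$ with weights $\pi_t$. The scores cancel, so the expected total weight grows by a factor of at most $1+18\eta^2\Gamma^2$ per round. For every $y$, it follows that
\begin{equation}\label{eq:up}
\E\exp\Bigl(\sum_t\ell_t(y)\Bigr)=\E W_{T+1}(y)\le|\N|\,e^{18T\eta^2\Gamma^2}.
\end{equation}

\emph{Step 4: the best candidate.} Let $y$ maximize $f$ on $\N$, and put $r_t=f(y)-f(z_t)$. Using $e^a\le1+a+a^2$ for $|a|\le1$, and $|\alpha_y|\le1/5$, we get
\[
\E_t\bigl[e^{b_y-\ell_t(y)}\mid x_t\bigr]\le e^{-\alpha_yf(x_t)+2\alpha_y^2}\le1-\alpha_yf(x_t)+5\alpha_y^2 .
\]
By \eqref{eq:bonus}, the average of the right side over $x_t$ is at most $1+b_y-\eta r_t\le e^{b_y-\eta r_t}$. Hence $\E_te^{\eta r_t-\ell_t(y)}\le1$, and so $\E\exp(\sum_t(\eta r_t-\ell_t(y)))\le1$. Combining this with \eqref{eq:up} by the Cauchy--Schwarz inequality gives
\[
\E\exp\Bigl(\frac\eta2\sum_tr_t\Bigr)\le|\N|^{1/2}e^{9T\eta^2\Gamma^2}.
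\]
By concavity and \eqref{eq:net}, the event $v-f(\bar z)>\epsilon$ implies $\sum_tr_t>T\epsilon/2$. By Markov's inequality, its probability is at most
\[
|\N|^{1/2}\exp\Bigl(9T\eta^2\Gamma^2-\frac{T\eta\epsilon}4\Bigr)=|\N|^{1/2}\exp\Bigl(-\frac{T\epsilon^2}{576\Gamma^2}\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds in Section \ref{sec:inner}}\label{app:lower}

All our lower bounds use one family of perturbations of a quadratic. Below, $\E_u$ denotes the average over a uniformly distributed unit vector $u\in\R^d$.

\begin{lemma}\label{lem:hard}
For $0<a\le1/d$ and each unit vector $u$, there is a function $D_{a,u}$ on the unit ball such that $g_{a,u}(x)=-|x|^2+D_{a,u}(x)$ is concave and
\begin{enumerate}
\item[(a)] $\max g_{a,u}\ge a/4$, and $-5/4\le g_{a,u}(x)\le\sqrt a\,|x|$ for all $x$;
\item[(b)] $\E_uD_{a,u}(x)^2\le C\,\dfrac{a^2}{d^2}\min\Bigl\{\dfrac{|x|^2}a,\dfrac a{|x|^2}\Bigr\}$ for all $x$.
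\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=\sqrt{da}\le1$, $\rho=\sqrt{(d+1)a}$ and $\kappa=1/(4d)$. Define
\[
P(x)=(\rho-|x-ru|)_+^2,\qquad D_{a,u}(x)=(1-\kappa)\bigl(P(x)-P(0)e^{-|x|^2/a}\bigr).
\]
Since $\rho-r\le a/(2r)$, we have $P(0)\le\kappa a$.

The function $\tau\mapsto\tau^2-(\rho-\tau)_+^2$ is convex and increasing on $[0,\infty)$. Since $|x|^2-|x-ru|^2$ is affine, $|x|^2-P(x)$ is convex. The Hessian of $e^{-|x|^2/a}$ is at least $-2I/a$, so $\kappa|x|^2+(1-\kappa)P(0)e^{-|x|^2/a}$ is convex as well. Adding $1-\kappa$ times the first function to the second gives $-g_{a,u}$. Thus $g_{a,u}$ is concave.

For (a), we have
\[
g_{a,u}(ru)\ge-da+(1-\kappa)(d+1)a-\kappa a=a\bigl(1-\kappa(d+2)\bigr)\ge a/4,
\]
and $g_{a,u}\ge-1-\kappa a\ge-5/4$. Moreover, $g_{a,u}(0)=0$ and $|\nabla g_{a,u}(0)|\le2(\rho-r)\le\sqrt a$. Concavity gives the upper bound.

For (b), note that $D_{a,u}(0)=0$. For $x\ne0$, put $t=|x|/\sqrt a$ and $Z=\sqrt d\,\langle u,x\rangle/|x|$. Then $|x-ru|^2=r^2+a(t^2-2tZ)$. Factoring differences of squares yields
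\begin{align*}
\sqrt{P(x)}&\le\sqrt{a/d}\,(1+2tZ-t^2)_+\le\sqrt{a/d}\,(1+Z^2),\\
\bigl|\sqrt{P(x)}-\sqrt{P(0)}\bigr|&\le\sqrt{a/d}\,(t^2+2t|Z|).
\end{align*}
If $t\le1$, then
\[
|D_{a,u}(x)|\le|P(x)-P(0)|+P(0)t^2\le C\frac ad(1+|Z|)^3\,t .
\]
If $t\ge1$, then $P(x)=0$ unless $t\le1+2|Z|$. Therefore
\[
|D_{a,u}(x)|\le\frac ad(1+Z^2)^2\,\frac{1+2|Z|}t+P(0)e^{-t^2}\le C\frac ad\,\frac{(1+|Z|)^5}{t}.
\]
The even moments of $Z$ are at most those of a standard normal variable. Squaring and averaging proves (b).
\end{proof}

Consider an instance of the Gaussian model, with law $\PP_0$, in which $f_i(x)=v_i-|x|^2/2$ and $|v_i|\le1/4$. Let $\PP_{i,a,u}$ be the law after $D_{a,u}/2$ is added to $f_i$. By Lemma~\ref{lem:hard}(a), the modified instance satisfies Assumption~\ref{as}, and the optimal value of system $i$ rises by at least $a/8$. By the chain rule, the relative entropy of $\PP_0$ with respect to $\PP_{i,a,u}$, over the first $T$ samples, is
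\begin{equation}\label{eq:kl}
R_T(i,a,u)=\frac18\,\E_0\sum_{t\le T:\,i_t=i}D_{a,u}(x_t)^2 .
\end{equation}
Let $\mathcal E$ be an event determined by these samples and the procedure's own randomness. If $\PP_0(\mathcal E)\ge1/2$, the data processing inequality gives
\begin{equation}\label{eq:dp}
R_T(i,a,u)\ge\frac12\log\frac1{4\,\PP_{i,a,u}(\mathcal E)} .
\end{equation}
Let $N_i$ be the number of these samples taken from system $i$. Since $\PP_0$ does not depend on $u$, Lemma~\ref{lem:hard}(b) gives
\begin{equation}\label{eq:avg}
\E_uR_T(i,a,u)\le C\frac{a^2}{d^2}\,\E_0N_i .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
For (a), take $f(x)=-|x|^2$ and $G=g_{a,u}$ with $u$ uniform. By Lemma~\ref{lem:hard}, we may take $\sigma=Ca/d$, while $\sup G\ge a/4$.

For (b), take $f(x)=-|x|^2/2$ and $a=128\epsilon$. The alternative $g_{a,u}/2$ has optimal value at least $16\epsilon$. An $\epsilon$-optimal decision $x$ for $f$ has $|x|^2\le2\epsilon$, so $g_{a,u}(x)/2\le8\epsilon$. Thus no decision, and no estimate of the value, is a correct answer for both functions. Let $\mathcal E$ be the event that the answer is correct for $f$. Then \eqref{eq:dp} and \eqref{eq:avg} give $CT\epsilon^2/d^2\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$.
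\end{proof}

\subsection{Proof of results in Section \ref{sec:outer}}\label{app:outer}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
(a) By a union bound, with probability at least $1-\delta$, every estimate in every phase $\ell$ has error at most $2^{-\ell}$. On this event the best system is never removed. System $i\ne i^*$ is removed no later than the first phase $\ell_i$ with $4\cdot2^{-\ell_i}<\Delta_i$. Since $\Delta_i\le2$, we have $2^{\ell_i}\le8/\Delta_i$. Summing \eqref{eq:est} over $\ell\le\ell_i$ shows that system $i$ receives at most
\[
Cd^2\Delta_i^{-2}\bigl(d\log(16/\Delta_i)+\log(K/\delta)\bigr)
\]
samples. The best system is sampled only while another system remains, so it obeys the largest of these bounds. The claim follows by summation, using $\Delta_i^{-2}\le H$ and $H\ge(K-1)/4$.

(b) Let $\mathcal E$ be the event that the procedure selects system 1 within $T$ samples. For $i\ge2$ take $a=16\Delta_i\le1/d$. Under $\PP_{i,a,u}$, system $i$ is the unique best, so $\PP_{i,a,u}(\mathcal E)\le\delta$. By \eqref{eq:dp} and \eqref{eq:avg},
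\[
\E_0N_i\ge cd^2\Delta_i^{-2}\log(1/\delta).
\]
Sum over $i\ge2$ and use $\sum_iN_i\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fb}]
(a) The hypothesis gives $\sum_jT_j\le T$, so the budget is respected. Let $H\le4^j$. If $e_jT\le6dj$, there is nothing to prove. Otherwise $e_jT\ge d\log(16\cdot4^j)$. The sample bound of Theorem~\ref{thm:fp}(a) for run $j$ is then at most $2C_1d^24^je_jT$. Hence run $j$ is completed with the correct answer, except with probability $\exp(-e_jT)$. Each run $k<j$ returns a wrong answer with probability at most $\exp(-e_kT)\le\exp(-e_jT)$. Therefore $\PFS\le j\exp(-e_jT)$, which implies the claim.

(b) Let $\PP_0$ be the law obtained by running the procedure when every system has $f_i(x)=-|x|^2/2$. For each $T$, at most one system is selected with probability greater than $1/2$. Hence there are a set $\mathcal I$ of $K-1$ systems and a subsequence of budgets along which each $i\in\mathcal I$ is selected with probability at most $1/2$. We work along this subsequence.

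Let $J$ be any finite set of indices $j$ with $4^j\ge64Kd^2$, and put $a_j=8\sqrt{K-1}\,2^{-j}\le1/d$. Under $\PP_{i,a_j,u}$, system $i$ is the best and all gaps are at least $a_j/8$, so $H\le4^j$. Apply \eqref{eq:dp} to the event that $i$ is not selected. For $i\in\mathcal I$, $j\in J$ and every $u$, we get
\[
\liminf_TR_T(i,a_j,u)/T\ge e_j/2 .
\]
Fatou's lemma then gives
\begin{equation}\label{eq:fatou}
\liminf_T\frac1T\sum_{i\in\mathcal I}\sum_{j\in J}\frac{\E_uR_T(i,a_j,u)}{a_j^2}\ge(K-1)\sum_{j\in J}\frac{e_j}{2a_j^2}=\frac1{128}\sum_{j\in J}4^je_j .
\end{equation}
On the other hand, the $a_j$ belong to a geometric sequence with ratio $1/2$. For every $x$, it follows that
\[
\sum_{j\in J}\min\Bigl\{\frac{|x|^2}{a_j},\frac{a_j}{|x|^2}\Bigr\}\le4 .
\]
By \eqref{eq:kl} and Lemma~\ref{lem:hard}(b), each sample contributes at most $C/d^2$ to the double sum in \eqref{eq:fatou}. Thus $\sum_{j\in J}4^je_j\le C/d^2$. Since $J$ was arbitrary, the proof is complete.
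\end{proof}

\end{document}
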